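# The Cost of Arbitrary Arrival Order under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregator that learns from smart devices often cannot choose which user reports next, yet private gradient descent relies on users arriving in random order. We study what can be guaranteed under pure $\epsilon$-local differential privacy, $\epsilon\le1$, when the order is worst-case. For SVM classification with $d$ binary attributes and constant regularization $\lambda\le 1$, every adaptive one-pass protocol needs $\Omega(2^d/(\sqrt d\,\epsilon^2))$ users to guarantee excess empirical risk $c/d$, where $c>0$ is a constant. Any fixed number of passes still needs $2^d/(\mathrm{poly}(d)\,\epsilon^2)$ users, at a smaller inverse-polynomial risk. Both bounds are tight up to $\mathrm{poly}(d)$ factors, whereas polynomially many users suffice in random order.

Estimation behaves differently. If a finite workload $Q$ of bounded linear statistics can be estimated within $\alpha$ from $n_0$ i.i.d. users, then it can be estimated within $3\alpha$ in one pass, in any order, from $O(n_0\log(2|Q|)/\alpha)$ users. Finally, for finite classes of bounded losses, one-pass optimization in arbitrary order is equivalent to such an estimation problem, up to polynomial losses in accuracy and population size. The last two results disregard running time.

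## 1 Introduction

Local differential privacy (LDP) allows an organization to learn from its users' devices without seeing their records. The Harmony system of Nguyên *et al.* [1] offers two services in this model. It estimates means and frequencies, and it trains linear regression, logistic regression and SVM models by mini-batch gradient descent.

The first service is non-interactive, so the order of the users is irrelevant. The second is adaptive. It is motivated by gradient steps on randomly selected users, but the procedure actually specified (Algorithm 4 of [1]) serves each user when she comes online, after which she logs off. This order may be correlated with the data.

Such correlations are known to hurt gradient descent [2]. One may hope that a better protocol avoids the problem, since a non-private aggregator could simply store the records. Existing lower bounds leave this possibility open. The closest one, by Dagan and Feldman [3], shows that convex linear models can require $\exp(\Omega(d^{0.16}))$ users. It applies only to non-interactive protocols, whereas our aggregator may adapt after every message.

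We show that Harmony's SVM training cannot be made insensitive to order without exponentially many users, and we identify which optimization problems can. Throughout, $\epsilon\le 1$ and the regularization parameter satisfies $0<\lambda\le1$. We say that a task *needs* $N$ users if it is impossible for every population size between a stated polynomial threshold and $N$.

1. **SVM training costs as much as a full histogram.** With one pass over users holding $d$ binary attributes, excess risk $c/k$ needs $\Omega\big(\binom{d-1}{k}/\epsilon^2\big)$ users, for every sufficiently large odd $k<d$ (Theorem 2). With $m$ passes and $d\ge 2^{m+3}$, excess risk below $d^{-21m^2}$ needs $2^d/(d^{2^{m+2}}\epsilon^2)$ users (Theorem 3). For fixed $m$ and $\lambda$, a non-interactive histogram over all $2^d$ records is therefore optimal up to $\mathrm{poly}(d)$ factors. The lower bounds extend to logistic regression with inverse-polynomial regularization and accuracy (Appendix).

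2. **Estimation is nearly unaffected by order.** Any interactive protocol that estimates a finite workload $Q$ within $\alpha$ from i.i.d. users yields a one-pass, one-bit protocol with error $3\alpha$ in every order. The number of users grows by a factor $O(\log(2|Q|)/\alpha)$ (Theorem 1).

3. **One-pass optimization is equivalent to estimation.** Consider a finite class of bounded losses. Up to polynomial losses in the parameters, it can be optimized in every order if and only if one can estimate all loss differences within some set of randomized models that contains a near-optimum for every population (Theorem 4).

### 1.1 A Motivating Scenario

Suppose that phones send diagnostic reports at night. Users then arrive one region after another, and the late regions may pull the optimal model to a point at which the early regions were never asked for a gradient. The aggregator was free to question the early users adaptively, but it did not know which question would matter. Our lower bounds show that it may have to prepare for exponentially many questions.

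Section 2 sets up the model. Section 3 treats estimation, Section 4 treats SVM training, and Section 5 connects the two problems. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2 Preliminaries

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $X$ | Finite domain of records |
| $\langle f,\mu\rangle$ | $\sum_{z\in X}f(z)\mu(z)$ |
| $\mathrm{TV}$ | Total variation distance |
| $\chi_S(z)$ | $\prod_{i\in S}z_i$ |
| $\hat f(S)$ | $\mathbb E[f\chi_S]$ for uniform signs |
| $\mathbf 1_S$, $e_i$ | Indicator vector of $S$, and $i$-th unit vector |
| $\rho$ | $(e^\epsilon-1)/(e^\epsilon+1)$, which is at least $0.46\,\epsilon$ |

There are $n$ users, and user $i$ holds a record $z_i\in X$. A protocol exchanges a bounded number of messages over finite alphabets. Its output is a possibly randomized function of the transcript.

**Definition 1.** *A protocol is $\epsilon$-LDP if changing one record changes the probability of every transcript by a factor of at most $e^\epsilon$. It is an $m$-pass protocol if the users come online in the order $1,\dots,n$, this is repeated $m$ times, and a user communicates only while online.*

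All protocols below are $\epsilon$-LDP. The aggregator may use everything it has heard, and users may keep state between passes. The probability of a transcript prefix $\tau$ factors as
$$L_0(\tau)\prod_{i=1}^nL_i(\tau,z_i),\tag{1}$$
where $L_i$ collects the conditional probabilities of user $i$'s messages. Thus $L_i$ changes only when user $i$ speaks. For every possible $\tau$, privacy gives $L_i(\tau,z)\le e^\epsilon L_i(\tau,z')$ for all $z,z'$.

The *one-bit report* of a value $a\in[-1,1]$ is a sign $Y$ with $\mathbb EY=\rho a$. Up to scaling, this is Harmony's mechanism for one numeric attribute, and it is $\epsilon$-LDP.

Let $\mu$ be the empirical distribution of the records. We consider two tasks.

1. *Estimation.* Given a finite workload $Q\subseteq[-1,1]^X$, estimate $\langle q,\mu\rangle$ for all $q\in Q$. We write $\|\Delta\|_Q=\max_{q\in Q}|\langle q,\Delta\rangle|$. When we speak of i.i.d. users, the target is their common distribution instead of $\mu$.
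2. *Empirical risk minimization.* Output a model whose objective value on $\mu$ is nearly minimal. The *error* of a protocol is its expected excess risk on the worst ordered sequence of records.

**Hidden distributions.** Let $\nu$ be a random distribution on $X$, with finitely many possible values and mean $\bar\nu$. Its *visibility* is
$$v(\nu)=\max_{\phi\in[-1,1]^X}\operatorname{Var}\langle\phi,\nu\rangle .$$
The following lemma is a variant of the information bounds of Duchi *et al.* [4]. It holds for every pattern of interaction.

**Lemma 1.** *Given $\nu$, let the users in a set $J$ draw their records independently from $\nu$, while all others draw independently from fixed distributions. Let $T_\nu$ be the law of the transcript. Then*
$$\mathbb E\,\mathrm{TV}(T_\nu,T_{\bar\nu})^2\le |J|\,\epsilon^2v(\nu)/2 .$$

*Proof.* Fix a possible transcript $\tau$, and rescale each $L_i=L_i(\tau,\cdot)$ to take values in $[1,e^\epsilon]$. By (1),
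$$\frac{T_\nu(\tau)}{T_{\bar\nu}(\tau)}=\prod_{i\in J}(1+\delta_i),\qquad \delta_i=\frac{\langle L_i,\nu-\bar\nu\rangle}{\langle L_i,\bar\nu\rangle}.$$
Over the choice of $\nu$, we have $\mathbb E\delta_i=0$. Since $(e^\epsilon-1)/2\le\epsilon$, we also have $\mathbb E\delta_i^2\le\epsilon^2v(\nu)$. Moreover $1+\delta_i\ge1/e$, and in this range $-\ln(1+\delta)\le-\delta+\delta^2$. Averaging over $\tau\sim T_{\bar\nu}$ gives $\mathbb E\,\mathrm{KL}(T_{\bar\nu}\|T_\nu)\le|J|\epsilon^2v(\nu)$. Pinsker's inequality completes the proof. ∎

## 3 Estimating Statistics in Arbitrary Order

An adaptive estimator uses early answers to choose its later questions, so it may fail when early and late users differ. We show that it can always be replaced by one that works in every order.

Say that a protocol *$\delta$-separates* $Q$ if its transcript laws on i.i.d. users satisfy $\mathrm{TV}(T_\nu,T_{\nu'})\ge1/3$ whenever $\|\nu-\nu'\|_Q>\delta$. A protocol that estimates $Q$ within $\alpha$ with probability $2/3$, for every distribution, $2\alpha$-separates $Q$.

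Suppose that some protocol with $n_0$ users $\delta$-separates $Q$. By Lemma 1, Markov's inequality and the bound $\|\nu-\bar\nu\|_Q\le2$, every random distribution satisfies
$$\mathbb E\|\nu-\bar\nu\|_Q\le\delta+9n_0\epsilon^2v(\nu).\tag{2}$$
This is the only property of the given protocol that we use.

**Proposed method.** We apply the exploration-by-optimization technique [5, 6, 7]. Let $\Theta=Q\cup(-Q)$ and $\eta=1/(1000n_0)$. An *action* consists of a question $\phi\in[-1,1]^X$, a distribution $\hat\nu$ on $X$, and two strictly positive distributions $p_+,p_-$ on $\Theta$.

Given a strictly positive distribution $p$ on $\Theta$, call a finitely supported random action *good for $p$* if, for all $\theta\in\Theta$ and $z\in X$,
$$\mathbb E\left[\frac{p(\theta)}{p_Y(\theta)}+\eta\big(\theta(z)-\langle\theta,\hat\nu\rangle-\delta\big)\right]\le1+\frac1n ,\tag{3}$$
where $Y$ is the one-bit report of $\phi(z)$.

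> **Algorithm 1: Estimation in arbitrary order**
> 1. Let $p^0$ be uniform on $\Theta$.
> 2. When user $i$ comes online, take a random action that is good for $p^{i-1}$. Let $\hat\nu_i$ be the mean of its component $\hat\nu$.
> 3. Sample the action, obtain the one-bit report $Y$ of $\phi(z_i)$, and set $p^i=p_Y$.
> 4. After the last user, return $\hat\mu=\frac1n\sum_i\hat\nu_i$.

The algorithm is $\epsilon$-LDP because each user sends a single one-bit report. We next show that it is well defined and accurate.

**Lemma 2.** *Under (2), a good random action exists for every $p$.*

*Proof.* There are finitely many pairs $(\theta,z)$. By the minimax theorem, it suffices to show that for every prior $\pi$ on these pairs, some action makes the $\pi$-average of the left side of (3) at most $1+\zeta$, for arbitrarily small $\zeta>0$.

Let $\nu_\theta$ be the conditional law of $z$ given $\theta$. This is a random distribution, with some mean $\bar\nu$ and visibility $v$. Choose $\hat\nu=\bar\nu$, and choose $\phi$ attaining $v$. By (2), the second term of (3) averages to at most $0.009\,\epsilon^2v$.

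Let $\pi_\pm$ be the posterior of $\theta$ given $Y=\pm1$, and take $p_\pm$ proportional to $\sqrt{\pi_\pm p}$. Mixing in a little of the uniform distribution makes $p_\pm$ strictly positive at an arbitrarily small cost. Apart from this cost, the first term of (3) averages to
$$\mathbb E\Big(\sum_\theta\sqrt{\pi_Y(\theta)p(\theta)}\Big)^2\le1-\tfrac12\mathbb E\|\sqrt{\pi_Y}-\sqrt p\|_2^2\le1-\tfrac12P_+P_-\|\sqrt{\pi_+}-\sqrt{\pi_-}\|_2^2,$$
where $P_\pm=\Pr[Y=\pm1]$.

Put $a_\theta=\langle\phi,\nu_\theta\rangle$ and $\bar a=\langle\phi,\bar\nu\rangle$. Then $P_+P_-=(1-\rho^2\bar a^2)/4$. The ratios
$$\frac{\pi_\pm(\theta)}{\pi(\theta)}=\frac{1\pm\rho a_\theta}{1\pm\rho\bar a}$$
are at most $e$, and they differ by $2\rho(a_\theta-\bar a)/(1-\rho^2\bar a^2)$. Using $(\sqrt r-\sqrt{r'})^2\ge(r-r')^2/(4e)$ for $r,r'\le e$, the first term is at most $1-\rho^2v/(8e)\le1-0.009\,\epsilon^2v$. The two bounds sum to $1$. ∎

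**Theorem 1.** *Suppose that some protocol with $n_0$ users $\delta$-separates $Q$. Then, for every sequence of $n$ records and every $t>0$, with probability at least $1-e^{-t}$ Algorithm 1 satisfies*
$$\|\hat\mu-\mu\|_Q\le\delta+\frac{1000\,n_0\,(2\ln(2|Q|)+t+1)}{n}.$$

*Proof.* Fix $\theta$, and let $\Delta_i=\theta(z_i)-\langle\theta,\hat\nu_i\rangle-\delta$. This is determined before the $i$-th action is sampled. By (3), the conditional expectation of $p^{i-1}(\theta)/p^i(\theta)$ is at most $\exp(1/n-\eta\Delta_i)$. Hence
$$\frac{1}{p^i(\theta)}\exp\Big(\sum_{l\le i}(\eta\Delta_l-1/n)\Big)$$
is a nonnegative supermartingale that starts at $|\Theta|$. Since $p^n(\theta)\le1$, Markov's inequality gives $\eta\sum_i\Delta_i\le2\ln|\Theta|+t+1$, except with probability $e^{-t}/|\Theta|$. A union bound over $\theta$ finishes the proof. ∎

## 4 Training SVM Classifiers in Arbitrary Order

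The hinge loss depends on an example $(x,y)$ only through $z=yx$. We therefore take $X=\{\pm1\}^d$ and write the objective of [1] as
$$R(\beta)=\mathbb E_{z\sim\mu}\max\{0,1-\langle z,\beta\rangle\}+\frac\lambda2\|\beta\|_2^2 .$$
Outside the ball $B=\{\beta:\|\beta\|_2\le\sqrt{2/\lambda}\}$ we have $R(\beta)>R(0)$, so we may assume that all outputs lie in $B$.

Call a record *active* at $\beta$ if $\langle z,\beta\rangle<1$. If no record has $\langle z,\beta\rangle=1$, then
$$\nabla R(\beta)=\lambda\beta-\mathbb E\big[z\,\mathbf 1\{z\text{ is active}\}\big].\tag{4}$$

### 4.1 Two Baselines

**Gradient descent in random order.** Harmony's perturbed hinge gradients are unbiased and have norm $d/\rho$. With i.i.d. users, $K$ steps of projected stochastic gradient descent with weighted averaging therefore give excess risk $O(d^2/(\lambda\epsilon^2K))$ [8]. The first $K$ users of a random permutation are within total variation $K^2/n$ of i.i.d. draws from $\mu$. Hence $\mathrm{poly}(d,1/\lambda,1/\alpha,1/\epsilon)$ users suffice for excess risk $\alpha$.

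**A histogram in arbitrary order.** Alternatively, we can treat the whole record as one categorical attribute and apply Harmony's orthogonal-matrix mechanism.

**Lemma 3.** *For $\alpha\le1$, a non-interactive protocol has error at most $\alpha$ with $2^d\,\mathrm{poly}(d,1/\lambda,1/\alpha)/\epsilon^2$ users.*

*Proof.* User $i$ receives a uniformly random $S_i\subseteq[d]$ and sends the one-bit report $Y_i$ of $\chi_{S_i}(z_i)$. Put $M=2+\sqrt{2d/\lambda}$, which bounds both the hinge loss and $R$ on $B$.

If $|f|\le M$, then $2^d\hat f(S_i)Y_i/\rho$ has mean $f(z_i)$ and magnitude at most $2^dM/\rho$. By Parseval's identity, its second moment is at most $2^dM^2/\rho^2$. By Bernstein's inequality, the average of these variables is within $\alpha/4$ of $\langle f,\mu\rangle$, except with probability $2\exp(-\Omega(n\rho^2\alpha^2/(2^dM^2)))$.

Since $R$ is $(\sqrt d+\sqrt2)$-Lipschitz on $B$, a fixed net of $O(M/\alpha)^d$ points contains an $\alpha/4$-minimizer. We minimize the estimated objective over this net. For the stated $n$, a union bound makes the failure probability at most $\alpha/(4M)$. ∎

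### 4.2 Hiding a Sign behind a Chain of Keys

Our hard instances use random *keys* $S_1,\dots,S_m$ and an independent uniform sign $\sigma$, which we also call $S_{m+1}$. The users form groups that arrive in the order $m,m-1,\dots,0$. Group $j$ contains a fixed fraction $w_j$ of the users, and its members draw independently from a distribution $\nu_j$. We require the following properties.

- **(P1)** The distribution $\nu_j$ is determined by $S_1,\dots,S_{j+1}$.
- **(P2)** For $j\ge1$, conditioned on any values of $S_1,\dots,S_{j-1}$, the random distribution $\nu_j$ has a fixed mean $U_j$ and visibility at most $v$.

Intuitively, group $0$ reveals $S_1$, and group $j$ reveals the next key only to an aggregator that knows $S_j$. Because of the arrival order, each pass uncovers only one key.

**Lemma 4.** *Assume (P1), (P2) and $n\le1/(8m^2\epsilon^2v)$. Let $T_\pm$ be the transcript laws of an $m$-pass protocol given $S_1,\dots,S_m$ and $\sigma=\pm1$. Then $\mathbb E\,\mathrm{TV}(T_+,T_-)\le1/2$.*

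*Proof.* Let $U_0$ be any fixed distribution. For $0\le t\le m+1$, let $P_t$ be the transcript law when the groups $j<t$ draw from $\nu_j$ and the groups $j\ge t$ draw from $U_j$. Then $P_t$ depends only on $S_1,\dots,S_t$, and $P_{m+1}$ is the true law.

By (1), switching group $j$ from $U_j$ to $\nu_j$ multiplies the probability of a prefix by a factor $\Lambda_j$. This factor does not depend on the distributions of the other groups, and it changes only during the turns of group $j$.

Let $\mathcal E_t$ be the expected total variation distance between $P_t$ and $P_{t+1}$ on the prefix that ends just before the $(t+1)$-st turn of group $t$. For $t=m$, use the whole transcript. Clearly $\mathcal E_0=0$.

For $t<m$, that prefix $\tau$ includes the $(t+1)$-st turn of group $t+1$. So it already determines the value of $\Lambda_{t+1}$ on the prefix that defines $\mathcal E_{t+1}$. With expectations also over the keys and the sign,
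$$\mathcal E_{t+1}=\mathbb E_{\tau\sim P_{t+1}}(1-\Lambda_{t+1}(\tau))_+\le \mathcal E_t+\mathbb E_{\tau\sim P_t}(1-\Lambda_{t+1}(\tau))_+ .$$
The last term is the expected total variation distance caused by switching only group $t+1$ in $P_t$. Condition on $S_1,\dots,S_t$. By (P2) and Lemma 1, this term is at most $\sqrt{n\epsilon^2v/2}\le1/(4m)$.

Thus $\mathcal E_m\le1/4$. Since $P_m$ does not depend on $\sigma$, the triangle inequality gives the claim. ∎

It remains to make the optimal model depend on the sign. Let $R_\sigma$ be the objective of the mixture $\sum_jw_j\nu_j$. We require one more property.

- **(P3)** For all $S_1,\dots,S_m$ there are vectors $\beta^0$ and $g$, with $\|g\|_2^2\ge\Gamma>0$, such that for both signs $\nabla R_\sigma(\beta^0)=-\sigma g$ and every possible record satisfies $|\langle z,\beta^0\rangle-1|\ge\|g\|_1$.

**Lemma 5.** *Under (P3) and the assumptions of Lemma 4, every $m$-pass protocol has error at least $\Gamma/4-3\sqrt{d/(\lambda n)}$.*

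*Proof.* Each hinge loss is affine on the segment from $\beta^0$ to $\beta^0+\sigma g$. As $\lambda\le1$, this gives $\min R_\sigma\le R_\sigma(\beta^0)-\Gamma/2$. On the other hand, $\beta^0$ minimizes the convex function $R_++R_-$. Hence the excess risks of any $\beta$ under $R_+$ and $R_-$ sum to at least $\Gamma$. By Lemma 4, the output has expected excess risk at least $\Gamma/4$ under $R_\sigma$.

Let $\hat R$ be the objective of the sampled records. Symmetrization and contraction give $\mathbb E\sup_B(R_\sigma-\hat R)\le2\sqrt{2d/(\lambda n)}$. Also, $\mathbb E\min\hat R\le\mathbb E\min R_\sigma$. So the claimed bound holds on average over the sampled sequences, and therefore for one of them. ∎

### 4.3 One Pass

**Theorem 2.** *There are constants $c,C>0$ such that the following holds. Let $k$ be odd with $C\le k<d$, and let*
$$\frac{Cdk^2}{\lambda}\le n\le\frac1{8\epsilon^2}\binom{d-1}{k}.$$
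*Then every one-pass protocol for SVM training on $\{\pm1\}^d$ has error greater than $c/k$.*

*Proof.* Let $r$ be the least even integer with $r\ge2\sqrt k$, and put $\kappa=2^{-k}\binom{k-1}{(k-1+r)/2}$. By the de Moivre–Laplace theorem, $\kappa\sqrt k\to e^{-2}/\sqrt{2\pi}$. So for large $k$ we have $\kappa=\Theta(1/\sqrt k)$ and $\kappa\le1/r$.

The key is a uniformly random $k$-subset $S$ of $[d-1]$. Put $\Sigma=\sum_{i\in S}z_i$ and $\beta^0=\mathbf 1_S/r$. Since $\Sigma$ is odd, every record satisfies $|\langle z,\beta^0\rangle-1|\ge1/r$.

Group 1 consists of the first $\lfloor n/2\rfloor$ users, a fraction $w\in[1/3,1/2]$. Its distribution has density $1+\sigma z_d\chi_S(z)$ with respect to the uniform distribution $U_1$. Thus $\langle\phi,\nu_1-U_1\rangle=\sigma\hat\phi(S\cup\{d\})$, and Parseval's identity gives (P2) with $v=1/\binom{d-1}k$.

For $i\in S$, flipping $z_i$ changes activity exactly when the other $k-1$ signs in $S$ sum to $r$. This event has probability $2\kappa$, and $\chi_{S\setminus\{i\}}$ is constant on it. Hence
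$$\mathbb E_{\nu_1}[z\,\mathbf 1\{\Sigma<r\}]=-\kappa\mathbf 1_S+\sigma s\kappa\, e_d$$
for a sign $s$ that depends only on $k$.

In group 0, the coordinates outside $S$ are uniform. Those in $S$ follow a mixture of the uniform distributions on $\{\Sigma=r-1\}$ and $\{\Sigma=1-r\}$. We choose the mixture so that each of these coordinates has mean
$$a=\frac{w\kappa+\lambda/r}{1-w}.$$
This is possible because $0\le a\le3/r\le(r-1)/k$. All records of group 0 are active, and (P1) holds.

By (4), $\nabla R_\sigma(\beta^0)=-\sigma g$ with $g=ws\kappa\,e_d$. So (P3) holds with $\Gamma=\kappa^2/9=\Omega(1/k)$, and Lemma 5 applies. ∎

Taking $k$ near $d/2$ shows that error $c/d$ needs $\Omega(2^d/(\sqrt d\,\epsilon^2))$ users. Taking smaller $k$ shows that, for constant $\lambda$, any error tending to zero with $d$ needs superpolynomially many users.

### 4.4 Multiple Passes

Nguyên *et al.* also consider letting each user take part several times. We now show that a fixed number of passes does not lower the exponent. Placing the keys on disjoint sets of attributes would leave only $d/m$ bits per key. We instead place them all on the same attributes, at geometrically decreasing scales of the optimal model.

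**Theorem 3.** *Let $m\ge1$ and $d\ge2^{m+3}$, and let*
$$\frac{d^{45m^2}}{\lambda}\le n\le\frac{2^d}{d^{2^{m+2}}\,\epsilon^2}.$$
*Then every $m$-pass protocol for SVM training on $\{\pm1\}^d$ has error at least $d^{-21m^2}$.*

We have not optimized the powers of $d$. We first describe the construction and then verify (P1)–(P3).

**Keys.** Let $D$ be the largest multiple of $2^{m+1}$ with $D\le d-2m-4$. We divide the attributes into $D$ *main* coordinates, written $x$, four *bias* coordinates, $m$ *selector pairs*, and the leftover coordinates.

The sets $S_1,\dots,S_j\subseteq[D]$ partition $[D]$ into $2^j$ *level-$j$ cells*, each labeled by its pattern of membership. We choose $S_j$ uniformly among the sets that contain exactly half of every level-$(j-1)$ cell. All cells have even size. Put
$$\Sigma_0=\sum_{i\le D}x_i,\qquad\Sigma_j=\sum_{i\in S_j}x_i,\qquad Z_j=\{x:\Sigma_0=\dots=\Sigma_j=0\}.$$

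**The model.** Let $\xi=d^{-m-4}$. The vector $\beta^0$ equals $\sum_{j=1}^m\xi^j\mathbf 1_{S_j}$ on the main coordinates. It equals $1/4$ on each bias coordinate, $\xi^j/2$ on both coordinates of the $j$-th selector pair, and $0$ elsewhere.

**Groups $1,\dots,m$.** Group $j$ has $\lceil\xi^jn\rceil$ users, so $\xi^j\le w_j\le2\xi^j$. In its records, the bias and leftover coordinates equal $1$. The $j$-th selector pair equals $(s_j,s_j)$, for a sign $s_j$ chosen below, and the other pairs equal $(1,-1)$. Let $U_j$ be the distribution of such a record with uniform $x$.

For these records,
$$\langle z,\beta^0\rangle-1=\sum_{l=1}^m\xi^l\Sigma_l+s_j\xi^j .$$
The last entry of the list $\Sigma_1,\dots,\Sigma_{j-1},\Sigma_j+s_j$ is odd, so the list has a first nonzero entry. Since $\xi\le1/(4d)$, this entry determines the sign of the sum, and
$$|\langle z,\beta^0\rangle-1|\ge\xi^j/2 .\tag{5}$$
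In particular, the activity indicator $f_j(x)$ of group $j$ does not depend on the later keys.

We let $\nu_j$ have density
$$1+\langle c_j,x\rangle\,\chi_{S_j}(x)\,\mathbf 1_{Z_{j-1}}(x)\tag{6}$$
with respect to $U_j$. Here $c_j$ is supported on the main coordinates, satisfies $\|c_j\|_1\le1$, and sums to zero on every level-$j$ cell. The next lemma shows that this perturbation shifts the gradient by a multiple of $c_j$.

**Lemma 6.** *There are a sign $s_j$ and a number $\kappa_j$, both independent of the keys, with $\frac12d^{-m-1}\le|\kappa_j|\le1$, such that for every $c_j$ as above, (6) is a probability density and*
$$\mathbb E_{\nu_j}[zf_j]=\mathbb E_{U_j}[zf_j]+\kappa_jc_j .$$

*Proof.* Expectations in this proof are over uniform $x$. If $W$ is invariant under permutations within level-$j$ cells, then $\mathbb E[\langle c_j,x\rangle W]=0$. Hence (6), which is nonnegative, has mean one. For the same reason, the perturbation contributes nothing outside the main coordinates.

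Now take $W=\chi_{S_j}\mathbf 1_{Z_{j-1}}f_j$. By symmetry, the contribution to a main coordinate $i$ is $\kappa_jc_{j,i}$, where
$$\kappa_j=\mathbb E[(1-x_ix_{i'})W]$$
and $i'$ is any other coordinate in the cell of $i$. Clearly $|\kappa_j|\le1$.

We check that $\kappa_j$ is the same for all cells. On $Z_{j-1}$ we have $f_j=\mathbf 1\{\Sigma_j+s_j<0\}$, and $\chi_{S_j}$ is a function of $\Sigma_j$. So $W$ is $\mathbf 1_{Z_{j-1}}$ times a function of $\Sigma_j$. Consider a coordinate permutation that exchanges $S_l$ with its complement and fixes the other keys. When $\Sigma_0=0$, it negates $\Sigma_l$ and preserves the other sums. It therefore preserves $W$ if $l<j$, and it does so for $l=j$ when combined with $x\mapsto-x$. These maps act transitively on the cells. All key tuples are related by coordinate permutations, so $\kappa_j$ is also independent of the keys.

The two choices of $s_j$ give functions $W$ that differ exactly on $Z_j$, where $\chi_{S_j}$ is constant. So the two values of $\kappa_j$ differ in absolute value by $2\Pr[x_i\ne x_{i'},\,x\in Z_j]$. This equals the probability that the coordinates other than $i,i'$ contribute zero to $(\Sigma_0,\dots,\Sigma_j)$.

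Split these coordinates evenly within each cell. Their contribution is then a sum of two i.i.d. symmetric vectors, each taking at most $d^{j+1}$ values. By the Cauchy–Schwarz inequality, it vanishes with probability at least $d^{-j-1}$. One choice of $s_j$ therefore gives $|\kappa_j|\ge\frac12d^{-m-1}$. ∎

**Balancing the gradient.** Define
$$\Phi=\lambda\beta^0-\sum_{j=1}^mw_j\,\mathbb E_{U_j}[zf_j].$$
This is the part of the gradient that group 0 and the perturbations must cancel. Let $A_j$ average a vector over each level-$j$ cell, leaving the non-main coordinates unchanged.

The vectors $\mathbf 1_{S_l}$ and $\mathbb E_{U_l}[zf_l]$ are constant on level-$l$ cells. Their value on a cell depends only on its label, and their non-main entries do not depend on the keys. Hence $A_m\Phi=\Phi$, the vector $A_j\Phi$ is determined by $S_1,\dots,S_j$, and
$$\|(A_{j+1}-A_j)\Phi\|_\infty\le2\sum_{l>j}(\xi^l+w_l)\le12\,\xi^{j+1}.$$
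Let $i,i'$ be the two smallest elements of $S_1\cap\dots\cap S_m$. We set
$$c_j=\frac{(A_{j+1}-A_j)\Phi}{w_j\kappa_j}\quad(1\le j<m),\qquad c_m=\frac{\sigma(e_i-e_{i'})}8 .$$
Each $c_j$ sums to zero on every level-$j$ cell. For $j<m$ we have $\|c_j\|_1\le24\,d^{m+2}\xi\le1$, as required.

**Group 0.** The remaining users form a fraction $w_0\ge1-4\xi$. We give them a distribution with mean $A_1\Phi/w_0$.

The four bias entries of this vector are equal and lie in $[-1/2,1/2]$. We realize them by mixing the uniform distributions on the bias patterns with sum $2$ and sum $-2$. All other entries have magnitude at most $6\xi/w_0\le1$, and we realize them by independent signs. Every such record has $\langle z,\beta^0\rangle\le1/2+2d\xi\le3/4$, so it is active.

*Proof of Theorem 3.* Property (P1) holds by construction.

For (P2), fix $S_1,\dots,S_{j-1}$. Complementing $S_{j+1}$ (or negating $\sigma$, if $j=m$) negates $c_j$. So $\nu_j$ has mean $U_j$. Given $\phi\in[-1,1]^X$, view it as a function of $x$ on the support of $U_j$, and put $\psi_l=x_l\,\phi\,\mathbf 1_{Z_{j-1}}$. These functions do not depend on $S_j$, and
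$$\langle\phi,\nu_j-U_j\rangle^2=\Big(\sum_{l\le D}c_{j,l}\,\hat\psi_l(S_j)\Big)^2\le\sum_{l\le D}\hat\psi_l(S_j)^2 .$$
Since $\binom{2L}{L}\ge2^{2L}/(2L+1)$, the key $S_j$ is uniform over at least $2^Dd^{-2^{m-1}}$ sets. Parseval's identity therefore gives (P2) with $v=2^{-D}d^{1+2^{m-1}}$. Using $d-D\le5\cdot2^m$ and $d\ge16$, we obtain $8m^2v\le2^{-d}d^{2^{m+2}}$. Thus $n$ satisfies the hypothesis of Lemma 4.

For (P3), equation (4) and Lemma 6 give
$$\nabla R_\sigma(\beta^0)=\Phi-A_1\Phi-\sum_{j=1}^{m-1}(A_{j+1}-A_j)\Phi-w_m\kappa_mc_m=-\sigma g,$$
where $g=w_m\kappa_m(e_i-e_{i'})/8$. We have $\|g\|_1\le\xi^m/2$, so (5) and the bound for group 0 give the margin condition. Moreover,
$$\|g\|_2^2\ge\xi^{2m}d^{-2m-2}/128\ge\xi^{2m+2}\ge d^{-20m^2}.$$
By Lemma 5, the error is at least $d^{-20m^2}/4-3d^{-22m^2}\ge d^{-21m^2}$. ∎

## 5 Reducing Optimization to Estimation

Linear regression escapes these lower bounds because its objective is determined by second moments, which can be estimated non-interactively [9]. We now show that, up to polynomial losses, estimation is the only way to escape them in one pass.

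Identify each model with its loss function, so that a problem is a finite set $H\subseteq[0,1]^X$. Assume $|H|,|X|\ge2$, and put $F(\mu)=\min_{h\in H}\langle h,\mu\rangle$. An element of the convex hull of $H$ is a randomized model.

A finite set $G$ of randomized models is *$\alpha$-competitive* if $\min_{g\in G}\langle g,\mu\rangle\le F(\mu)+\alpha$ for every distribution $\mu$. We write $G-G$ for the workload $\{g-g':g,g'\in G\}$. In this section, estimation is required to succeed with probability $2/3$.

**Theorem 4.** *Let $0<\alpha<1$ and $\gamma=c\,\alpha^8/\ln^2|H|$, where $c>0$ is a sufficiently small constant.*

*(a) Suppose that a one-pass protocol with $n\ge\gamma^{-2}\ln|H|$ users outputs a model in $H$ and has error at most $\gamma$. Then there is an $\alpha$-competitive set $G$, with $\log|G|=O(\alpha^{-2}\log|H|\log|X|)$, such that $G-G$ can be estimated within $\alpha$ in one pass, in every order, by $O(n\log|X|)$ users.*

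*(b) Suppose that $G$ is $\alpha$-competitive and that $G-G$ can be estimated within $\alpha$ from $n_0$ i.i.d. users. Then a one-pass protocol with $O(n_0\log(2|G|)/\alpha)$ users has error at most $4\alpha$.*

*Proof.* For (b), integrating the tail bound of Theorem 1 gives $\mathbb E\|\hat\mu-\mu\|_{G-G}\le3\alpha$. Choose $g\in G$ minimizing $\langle g,\hat\mu\rangle$, and output a model sampled from $g$.

For (a), let $k=\lceil C\alpha^{-2}\ln|H|\rceil$ for a large constant $C$. Let $s=\lfloor\alpha n/(4k)\rfloor$ and $w=s/n$, so that $\alpha/(8k)\le w\le\alpha/(4k)$. Write $\nu\sim\nu'$ if the transcripts of the first $s$ users, drawn i.i.d. from $\nu$ and from $\nu'$, have total variation distance less than $1/3$.

**Step 1: a common near-optimum.** Let $\nu\sim\nu'$, and let the last $n-s$ users draw i.i.d. from any distribution $\mu$. The two output laws then also have distance less than $1/3$.

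By Hoeffding's maximal inequality, passing from the sampled records to their average distribution adds at most $\sqrt{\ln|H|/(2n)}\le\gamma$ to the expected excess risk. So each run returns a $6\gamma$-optimal model with probability at least $2/3$. Hence some model is $6\gamma$-optimal for both $w\nu+(1-w)\mu$ and $w\nu'+(1-w)\mu$.

**Step 2: the optimal values differ by nearly a constant.** For $\nu\sim\nu'$, we claim that
$$\Psi(\mu)=F(w\nu+(1-w)\mu)-F(w\nu'+(1-w)\mu)$$
varies by at most $26\sqrt\gamma$ as $\mu$ varies.

Let $\mu_0,\dots,\mu_N$ be equally spaced on a segment, with $N=\lceil\gamma^{-1/2}\rceil$. Let $h_i$ be the model from Step 1 for $\mu_i$, and put $a_i=(1-w)\langle h_i,\mu_N-\mu_0\rangle/N$. When $\mu_i$ is replaced by $\mu_{i+1}$, each of the two optimal values changes by an amount in $[a_{i+1}-6\gamma,\;a_i+6\gamma]$. Therefore
$$|\Psi(\mu_N)-\Psi(\mu_0)|\le\sum_{i<N}(a_i-a_{i+1}+12\gamma)\le\frac2N+12N\gamma\le26\sqrt\gamma .$$
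Define $b(\nu,\nu')=\Psi(\text{uniform})/w$. Then $|b|\le1$ and $b(\nu',\nu)=-b(\nu,\nu')$.

**Step 3: one randomized model for all pairs.** Fix $\mu$, and let $H_\mu$ be the set of its $\alpha/2$-optimal models. We claim that some $g_\mu$ in the convex hull of $H_\mu$ satisfies
$$\langle g_\mu,\nu-\nu'\rangle-b(\nu,\nu')\le\alpha/4\qquad\text{for all }\nu\sim\nu'.\tag{7}$$
By the minimax theorem, it suffices to satisfy (7) on average, by a single $h\in H_\mu$, for each finitely supported distribution on such pairs.

By Hoeffding's inequality and a union bound, there are $k$ pairs $\nu_l\sim\nu'_l$ that reproduce this average within $\alpha/8$ for all $h\in H$. Put
$$M_j=(1-kw)\mu+w\sum_{l\le j}\nu'_l+w\sum_{l>j}\nu_l ,$$
and let $h$ be optimal for $M_0$. Since $2kw\le\alpha/2$, we have $h\in H_\mu$. Applying Step 2 to each consecutive pair $M_{j-1},M_j$ gives
$$w\sum_l\langle h,\nu_l-\nu'_l\rangle=\langle h,M_0-M_k\rangle\le F(M_0)-F(M_k)\le w\sum_lb(\nu_l,\nu'_l)+26k\sqrt\gamma .$$
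Divide by $wk$. For small $c$ we have $26\sqrt\gamma/w\le\alpha/8$, which proves the claim.

**Step 4: the workload.** Let $G$ contain one $g_\mu$ for each empirical distribution $\mu$ of $k$ records, so that $|G|\le|X|^k$. By Hoeffding's inequality again, every distribution agrees with such a $\mu$ within $\alpha/8$ on all of $H$. Hence $G$ is $\alpha$-competitive.

By antisymmetry, (7) also holds in absolute value. Since $b$ does not depend on $\mu$, it follows that $\|\nu-\nu'\|_{G-G}\le\alpha/2$ whenever $\nu\sim\nu'$. In other words, the part of the protocol that serves the first $s$ users $(\alpha/2)$-separates $G-G$. Theorem 1 now gives accuracy $\alpha$ with $O(sk\log|X|/\alpha)=O(n\log|X|)$ users. ∎

## 6 Related Work

Kasiviswanathan *et al.* [10] separate interactive from non-interactive LDP using a parity that can be read only after a key has been learned. Our lower bounds start from this idea, and from the correlation between majority and parity used by Kalai *et al.* [11]. Joseph *et al.* [12] use pointer chasing to separate sequential from full interaction. Presenting a chain in reverse order is a standard device in streaming lower bounds [13]. Our contribution in Section 4 is to realize such a chain inside the ordinary SVM objective, with nearly $d$ bits in every key.

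Smith *et al.* [9] ask whether locally private convex optimization requires interaction. Dagan and Feldman [3] prove that it does, and ask about protocols with few rounds. Protocols with $m$ rounds are special cases of $m$-pass protocols, so Theorem 3 covers them. The large-margin lower bound of [3] holds for separable data and constant classification error, a regime that we do not address.

Edmonds *et al.* [14] characterize non-interactive estimation of linear queries by factorization norms. For i.i.d. data, Gupta *et al.* [15] relate query release to agnostic learning, and Feldman [16] characterizes statistical query complexity through quantities related to our visibility. Exploration by optimization was developed by Lattimore and coauthors [5], extended by Foster *et al.* [6], and applied to LDP in changing environments by Chen and Rakhlin [7]. The minimax argument in Lemma 2 follows this line of work. We use it to turn a guarantee for i.i.d. users into one for the empirical average of an unrestricted sequence.

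Outside privacy, Eichner *et al.* [2] show that cyclic patterns in the data can badly slow stochastic gradient descent. Andoni *et al.* [17] study the space needed to optimize and to evaluate the SVM objective in a stream. Theorem 4 is similar in spirit to the reduction from turnstile streaming algorithms to linear sketches by Li *et al.* [18].

## 7 Conclusion

Harmony's two services respond very differently to the arrival order. Estimation can always be made insensitive to it at a modest cost in users. SVM training to sufficiently small inverse-polynomial risk, in any fixed number of passes, cannot improve on a full histogram by more than a polynomial factor. To guarantee more, a deployment must make an assumption about the data or its order, or be able to contact its users repeatedly or in an order of its choosing.

Three questions remain open. We have not determined the cost of constant excess risk. Theorem 3 covers at most logarithmically many passes, with an accuracy requirement that tightens as their number grows. Finally, we do not know for which workloads Algorithm 1 has an efficient implementation.

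## Appendix

The following reduction transfers Theorems 2 and 3 to the logistic loss $\ln(1+e^{-\langle z,\beta\rangle})$, using one additional numeric attribute. For fixed $m$ and $\lambda$, we take $s=\mathrm{poly}(d)$. The resulting lower bounds have inverse-polynomial regularization and accuracy, and apply to population sizes of the form $(1+3s^2)n$.

**Lemma 7.** *Let $s$ be a sufficiently large integer. Suppose that logistic regression on $[-1,1]^{d+1}$, with regularization $\lambda/(s(1+3s^2))$, has an $m$-pass protocol with $(1+3s^2)n$ users and error $s^{-2}$. Then SVM training on $\{\pm1\}^d$, with regularization $\lambda$, has an $m$-pass protocol with $n$ users and error $O(1/s)$.*

*Proof.* User $i$ takes the record $(-1,z_i)$. The aggregator simulates $2s^2n$ additional users with record $((\ln2)/s,0,\dots,0)$, and $s^2n$ users with its negative.

Write the parameter vector as $s\cdot(b_0,b)$. After multiplication by $(1+3s^2)/s$, the logistic objective becomes
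$$J(b_0,b)=s\,\psi(b_0)+\frac1{sn}\sum_i\ln\big(1+e^{s(b_0-\langle z_i,b\rangle)}\big)+\frac\lambda2\big(b_0^2+\|b\|_2^2\big),$$
where $\psi(b_0)=2\ln(1+2^{-b_0})+\ln(1+2^{b_0})$.

The function $\psi$ is convex, with $\psi'(1)=0$ and $\psi''(1)>0$. Hence $\psi(1+u)-\psi(1)\ge c'\min\{u^2,|u|\}$ for some constant $c'>0$. Put $J_0=s\psi(1)+\lambda/2$. Since $0\le\ln(1+e^t)-\max\{0,t\}\le1$, we obtain
$$J(1+u,b)-J_0\ge R(b)+c's\min\{u^2,|u|\}-2|u|\ge R(b)-O(1/s)$$
and $J(1,b)-J_0\le R(b)+1/s$.

The given protocol has expected excess at most $4/s$ for $J$. Its component $b$ therefore has expected excess $O(1/s)$ for $R$. ∎
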